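# Minimal Concept Contraction Is Uncomputable in $\mathcal{ALEN}$: A Limit for Semantic Matchmaking

Claude

*Autonomous unpublished manuscript*

## Abstract

In semantic matchmaking, a request that conflicts with an offer is repaired by Concept Contraction. The request is split into a part to give up and a part to keep, both written in the Description Logic of the marketplace. Di Noia, Di Sciascio, and Donini gave a contraction algorithm for $\mathcal{ALN}$, and named more expressive logics as the next goal.

We show that in $\mathcal{ALEN}$, which adds only qualified existential restrictions, the smallest part to give up is uncomputable. This holds with an empty TBox and bounded quantifier nesting. No algorithm can tell whether a constant number of symbols suffices, or the part given up must be as large as the request, up to an additive constant. Hence no algorithm approximates the optimum within a factor sublinear in the size of the request. No computable penalty function ranks partial matches by this optimum, even up to a constant factor.

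Finally, we prove that with an empty TBox the optimum is computable in the other seven languages of the family $\mathcal{AL}[\mathcal U][\mathcal E][\mathcal N]$, including the one that contains $\mathcal{ALEN}$.

## 1. Introduction

An electronic marketplace often holds no offer compatible with a given request. A mediator can still help, by telling the customer which requirements stand in the way and by listing first the offers that call for the smallest concession.

Di Noia, Di Sciascio, and Donini (2007) model this service in Description Logics (DLs). When two concepts $C$ and $D$ conflict, they rewrite $C$ as $G\sqcap K$, where the kept part $K$ is compatible with $D$. The part $G$ is given up, and its length is the basis for a ranking. For the DL $\mathcal{ALN}$ they compute such pairs by distributing the conjuncts of a normal form of $C$ between $G$ and $K$. Their paper closes by proposing the same programme for more expressive DLs.

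An obvious construct to add is the qualified existential restriction, which is needed to ask for a computer with *some* word processor installed. The resulting DL is $\mathcal{ALEN}$. Its standard inferences are in PSPACE, so a proposed pair $\langle G,K\rangle$ can be checked. Moreover, a smallest $G$ is no larger than $C$. One might therefore expect that exhaustive search, at least, finds it.

It does not, because $K$ need not be a piece of $C$. We construct problems in which a small $G$ is possible only if $K$ certifies a halting computation. All our results concern the empty TBox, and require $G$ and $K$ to be in the DL under consideration, as the original definition does. We establish:

- a constant $\kappa$ and a family of $\mathcal{ALEN}$ problems in which the smallest $G$ has size either at most $\kappa$ or more than $\|C\|-\kappa$, where $\|C\|$ is the size of $C$, and it is undecidable which (Theorem 2);

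- that no algorithm for $\mathcal{ALEN}$, whatever its running time, has approximation ratio $\|C\|/(2\kappa)$ on all large $C$, whereas giving up everything has ratio at most $\|C\|$ (Corollary 2);

- that for no constant $\lambda$ does a computable penalty function correctly order all $\mathcal{ALEN}$ partial matches whose optima differ by a factor above $\lambda$ (Corollary 3);

- computability of the smallest $G$ in the other seven DLs obtained from $\mathcal{AL}$ by adding any of disjunction, existential restrictions and number restrictions (Theorem 3).

Section 2 discusses earlier work. Sections 3 and 4 fix notation and define the problem. Section 5 encodes counter machines in $\mathcal{ALEN}$, and Section 6 derives the lower bounds for contraction. Section 7 treats the other seven languages, and Section 8 concludes.

## 2. Related Work on Contraction

Concept Contraction was proposed by Colucci, Di Noia, Di Sciascio, Donini, and Mongiello (2003), who later gave tableaux algorithms for it in $\mathcal{ALN}$ (Colucci et al., 2004). Di Noia et al. (2007) mention minimal length as a criterion for $G$, and develop the weaker criterion of irreducibility. Their Proposition 5 transfers the hardness of satisfiability to the problem of checking a solution. Satisfiability in $\mathcal{ALEN}$ is PSPACE-complete (Hemaspaandra, 2001), so this gives PSPACE-hardness. We know of no stronger earlier lower bound for contraction in $\mathcal{ALEN}$ without a TBox.

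Colucci, Di Noia, Di Sciascio, Donini, and Ragone (2010) express non-standard DL inferences as second-order sentences. They provide a sound and complete calculus, with a sufficient condition for termination. By our Corollary 1, no calculus that searches for $K$ among $\mathcal{ALEN}$ concepts can be sound, complete and always terminating.

Other notions of contraction have been studied for $\mathcal{EL}$ concepts (Rienstra, Schon, & Staab, 2020), in connection with optimal repairs (Baader & Wassermann, 2024), and as removal of models from a concept (Ozaki & Ribeiro, 2026). Klumpp and Ribeiro (2024) show that uncomputable AGM contraction functions exist in a wide class of logics closed under the Boolean connectives. Our result is of a different kind. It concerns one specific optimization problem, and it disappears when $\mathcal{ALEN}$ is closed under those connectives.

Our proofs borrow several ideas. Simulating a choice by existential restrictions under an at-most bound comes from Hemaspaandra (2001). Checking the odd and even moves of a machine separately is a classical device (Hartmanis, 1967). Our covering arguments are model-theoretic relatives of the constructions of least common subsumers (Baader, Küsters, & Molitor, 1999; Küsters & Molitor, 2005). Section 7 adapts the usual depth-wise construction of uniform interpolants (see ten Cate, Conradie, Marx, & Venema, 2006).

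## 3. Description Logics Basics

We recall only what the proofs need. Further background is in the handbook by Baader, Calvanese, McGuinness, Nardi, and Patel-Schneider (2003).

### 3.1 The $\mathcal{AL}$ Family

Concepts of $\mathcal{AL}$ are built from $\top$, $\bot$, literals $A$ and $\neg A$, and $\exists R.\top$, using $C\sqcap D$ and $\forall R.C$. The letter $\mathcal U$ adds $C\sqcup D$, the letter $\mathcal E$ adds $\exists R.C$, and $\mathcal N$ adds $(\geq n\,R)$ and $(\leq n\,R)$. This gives eight languages. We write $(=n\,R)$ for $(\geq n\,R)\sqcap(\leq n\,R)$. A concept is *valid* if it is equivalent to $\top$.

A *restriction on $R$* is a concept $\forall R.C$, $\exists R.C$, $(\geq n\,R)$ or $(\leq n\,R)$. Every $\mathcal{ALEN}$ concept is a conjunction of $\top$, $\bot$, literals and restrictions, which we call its *conjuncts*.

The *size* $\|C\|$ is the number of symbols of $C$. Each name and constructor counts one, numbers are in binary, and punctuation is ignored. The *length* $|C|$ used by Di Noia et al. (2007) counts only literals and number restrictions, so $|C|\le\|C\|$.

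### 3.2 Tree Models

We use two standard facts about the largest language, $\mathcal{ALUEN}$. Satisfiability and subsumption are decidable. Every satisfiable concept holds at the root of a finite tree whose nodes are labelled with sets of concept names and whose edges carry one role each. Since $\mathcal{ALUEN}$ expresses negation, subsumption can also be checked on such trees.

From now on all models are finite trees, and a node is identified with its subtree. We write $x\models C$ when $C$ holds at $x$. An *$R$-grandchild* is an $R$-child of an $R$-child. The truth of a restriction on $R$ at a node depends only on the $R$-children of that node.

## 4. Concept Contraction

The following is Definition 10 of Di Noia et al. (2007), for the empty TBox.

**Definition 1** *A* Concept Contraction Problem *(CCP) in a DL $\mathcal L$ is a pair $(C,D)$ of satisfiable $\mathcal L$-concepts. A* solution *is a pair $\langle G,K\rangle$ of $\mathcal L$-concepts such that $C\equiv G\sqcap K$ and $K\sqcap D$ is satisfiable.*

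The case of interest is a *partial match*, in which $C\sqcap D$ is unsatisfiable.

**Definition 2** *A concept $G$ is* sufficient *for $(C,D)$ if $\langle G,K\rangle$ is a solution for some $K$. The least size of a sufficient concept is denoted by $\mathrm{opt}(C,D)$.*

Since $\langle C,\top\rangle$ is a solution, $1\le\mathrm{opt}(C,D)\le\|C\|$. The next example shows why deciding sufficiency involves a search for $K$.

**Example 1** Let

$$C=(=1\ \mathtt{hasCPU})\sqcap\forall\mathtt{hasCPU}.\mathtt{Intel},\qquad D=\exists\mathtt{hasCPU}.\neg\mathtt{Intel}.$$

Deleting $G=(\leq1\ \mathtt{hasCPU})$ from $C$ does not remove the conflict. Yet $G$ is sufficient in $\mathcal{ALEN}$, with $K=\exists\mathtt{hasCPU}.\mathtt{Intel}$.

Here an existential restriction in $K$ fills the only place allowed by $G$. Our construction repeats this effect with a number of places that cannot be bounded in advance.

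## 5. Counter Machines in $\mathcal{ALEN}$

We define fixed concepts $B,F_0,F_1$, and concepts $E_0,E_1$ that depend on a machine $M$. We then prove that $M$ halts exactly when the following object exists.

**Definition 3** *A* separator *is an $\mathcal{ALEN}$ concept $X$ such that $B\sqsubseteq X$, both $X\sqcap E_0$ and $X\sqcap E_1$ are satisfiable, and both $X\sqcap F_0$ and $X\sqcap F_1$ are unsatisfiable.*

Intuitively, models of $E_0$ and $E_1$ list the even and the odd moves of a computation. The concept $X$ states something true of both lists, and $B$ limits what it can state. The concepts $F_i$ ask for a vacant place in some configuration. If the two lists fit together, $X$ can describe enough shared items to fill all places. If they do not, a vacancy remains possible.

### 5.1 Templates and Choices

A *template* is a possibly empty conjunction of *blocks*, at most one for each role $R$. A block has one of the forms

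$$\exists R.B',\qquad(\leq2\,R)\sqcap\exists R.B',\qquad\forall R.\bot,$$

where $B'$ is again a template. By induction, templates are satisfiable.

**Proposition 1** *Let $B_0$ be a template and $Y$ an $\mathcal{ALEN}$ concept with $B_0\sqsubseteq Y$. Reading $(\geq1\,R)$ as $\exists R.\top$, every non-valid conjunct of $Y$ is one of the following:*

1. *$\exists R.Y'$, where $B_0$ has a conjunct $\exists R.B'$ with $B'\sqsubseteq Y'$;*
2. *$(\leq k\,R)$ with $k\ge2$, where $B_0$ has the conjunct $(\leq2\,R)$;*
3. *a restriction on $R$, where $B_0$ has the conjunct $\forall R.\bot$.*

*Proof.* In a model of $B_0$, the root label and the children for the different roles can be chosen independently. The label is arbitrary, so neither $\bot$ nor a literal is a conjunct of $Y$. If $R$ has no block, the $R$-children are arbitrary, so every restriction on $R$ implied by $B_0$ is valid.

Suppose the block of $R$ contains $\exists R.B'$. Any model of $B'$ can be the only $R$-child. This gives $B'\sqsubseteq Y'$ for a conjunct $\exists R.Y'$, and excludes $(\geq k\,R)$ for $k\ge2$. Any tree can be added as a second $R$-child. So a conjunct $\forall R.Y'$ is valid, and a conjunct $(\leq k\,R)$ has $k\ge2$. If the block lacks $(\leq2\,R)$, any number of children can be added, and no at-most restriction is implied. □

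**Definition 4** *A tree $z$* covers *trees $x,y$* over *a template $B_0$ if $z$ satisfies every $\mathcal{ALEN}$ concept $Y$ such that $B_0\sqsubseteq Y$, $x\models Y$ and $y\models Y$.*

**Proposition 2** *Let $x$ and $y$ have unique $R$-grandchildren $x'$ and $y'$. Let $z$ have an $R$-grandchild $z'$ that covers $x',y'$ over a template $B'$. If $Y$ is an $\mathcal{ALEN}$ concept with $\exists R.B'\sqsubseteq Y$, and $\exists R.Y$ holds at $x$ and $y$, then $\exists R.Y$ holds at $z$.*

*Proof.* By Proposition 1, each non-valid conjunct of $Y$ is some $\exists R.Y'$ with $B'\sqsubseteq Y'$. By uniqueness, $Y'$ holds at $x'$ and $y'$, and hence at $z'$. So the parent of $z'$ satisfies $Y$. □

We also need a substitute for disjunction. Fix two roles $V_0,V_1$, and put $N_j=(=j\,V_0)$ and $N'_j=(=j\,V_1)$. The $N_j$ are pairwise disjoint, and so are the $N'_j$. For $R\notin\{V_0,V_1\}$ and $r\ge1$, define

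$$
\begin{aligned}
\mathrm{Any}_R(Y_1,\dots,Y_r)&=(\leq r\,R)\sqcap\mathop{\sqcap}_{j=1}^{r}\exists R.(N_j\sqcap\forall R.Y_j),\\
\mathrm{One}_R(Y_1,\dots,Y_r)&=\mathrm{Any}_R(Y_1,\dots,Y_r)\sqcap\forall R.(\leq1\,R)\sqcap\mathop{\sqcap}_{j=1}^{r-1}\exists R.(N'_j\sqcap\forall R.\bot).
\end{aligned}
$$

**Proposition 3** *If $x\models\mathrm{Any}_R(Y_1,\dots,Y_r)$, every $R$-grandchild of $x$ satisfies some $Y_j$. If $x\models\mathrm{One}_R(Y_1,\dots,Y_r)$, there is moreover at most one $R$-grandchild.*

*Conversely, take finitely many trees, each satisfying some $Y_j$. The $R$-children of a node can be chosen so that these trees are exactly its $R$-grandchildren and $\mathrm{Any}_R(Y_1,\dots,Y_r)$ holds. If there is at most one tree, the same is true for $\mathrm{One}_R(Y_1,\dots,Y_r)$.*

*Proof.* Under $\mathrm{Any}_R$, the $r$ existential restrictions have distinct witnesses, and these are all the $R$-children. Under $\mathrm{One}_R$, at least $r-1$ of them have no $R$-child, and the remaining one has at most one.

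For the converse, create $r$ children satisfying $N_1,\dots,N_r$, and attach each tree below a child whose $Y_j$ it satisfies. If there is at most one tree, give $r-1$ unused children $1,\dots,r-1$ children for the role $V_1$, respectively. □

### 5.2 The Encoding

We use *colours* $c\in\Gamma=\{0,1,2,3,*\}$, *modes* $i\in\{0,1\}$ and *tracks* $t\in\{1,2\}$. Besides $V_0,V_1$, the roles are $W,S,P,T_t$ and $U_{i,c}$. The template $B$ is built in four layers:

$$
\begin{aligned}
B_{tok}&=\mathop{\sqcap}_{i}\Big(\exists U_{i,*}.\top\sqcap\mathop{\sqcap}_{c\ne*}\exists U_{i,c}.\forall V_0.\bot\Big),\\
B_{step}&=\mathop{\sqcap}_{t}\big((\leq2\,T_t)\sqcap\exists T_t.\exists P.\exists P.B_{tok}\big),\\
B_{box}&=\forall V_0.\bot\sqcap\forall V_1.\bot\sqcap\exists S.\exists S.B_{step},\\
B&=(\leq2\,W)\sqcap\exists W.B_{box}.
\end{aligned}
$$

The concepts $F_0,F_1$ are given by

$$
\begin{aligned}
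\mathrm{Col}_{i,c}&=\exists U_{i,c}.\exists V_0.\top\sqcap(\leq1\,U_{i,c})\sqcap\mathop{\sqcap}_{c'\ne c}\forall U_{i,c'}.\bot,\\
\mathrm{Vac}_{i,t}&=\exists T_t.\forall P.\forall P.\bot\ \sqcap\ \forall T_t.\mathrm{One}_P(\mathrm{Col}_{i,c}:c\in\Gamma),\\
F_i&=\forall W.\exists V_i.\top\ \sqcap\ \exists W.\mathrm{Any}_S(\mathrm{Vac}_{i,1},\mathrm{Vac}_{i,2}).
\end{aligned}
$$

Note that $B\sqcap F_i$ is unsatisfiable, because $B$ requires a $W$-child without $V_i$-children.

A *machine* $M$ has three counters and states $1,\dots,n$, with $n\ge2$. Its transitions are triples $(q,o,q')$, where $o$ is $\mathrm{inc}_c$, $\mathrm{dec}_c$ or $\mathrm{zero}_c$ for a counter $c\in\{1,2,3\}$. The last two operations apply only when the counter is positive and zero, respectively. No transition leaves the halting state $n$, and exactly one applies in every configuration with another state. The run starts from state 1 with empty counters, and we require that it never repeats a configuration.

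Halting of deterministic two-counter machines from empty counters is complete for the recursively enumerable (r.e.) sets (Minsky, 1967). Incrementing a third counter after every instruction turns such a machine into one of ours. So halting is r.e.-hard for our machines.

For the encoding we add one transition $\rho=(n,\mathrm{reset},1)$, which empties the counters. Each operation is represented by a set of permitted colour changes. With $I=\{(c,c):c\ne*\}$, let

$$
\begin{aligned}
\Theta_{\mathrm{inc}_c}&=I\cup\{(*,c),(0,*)\},&\Theta_{\mathrm{zero}_c}&=(I\setminus\{(c,c)\})\cup\{(*,*)\},\\
\Theta_{\mathrm{dec}_c}&=I\cup\{(*,0),(c,*)\},&\Theta_{\mathrm{reset}}&=\Gamma\times\{0,*\}.
\end{aligned}
$$

Let $[j\le q]$ be the colour 1 if $j\le q$, and the colour 0 otherwise. For $s\in\{0,1\}$ and a transition $\tau=(q,o,q')$, define

$$
\begin{aligned}
\mathrm{Cell}_s(\Theta)={}&\exists P.\exists P.\top\sqcap\mathrm{One}_P\big(\mathrm{Col}_{s,c}\sqcap\mathrm{Col}_{1-s,c'}:(c,c')\in\Theta\big),\\
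\mathrm{Step}_s(\tau)={}&\forall T_1.\mathrm{Cell}_s(\Theta_o)\sqcap\mathop{\sqcap}_{i}\exists T_1.\exists P.\exists P.\mathrm{Col}_{i,*}\\
&\sqcap(\leq n\,T_2)\sqcap\mathop{\sqcap}_{j=1}^{n}\exists T_2.\big(N_j\sqcap\mathrm{Cell}_s(\{([j\le q],[j\le q'])\})\big),\\
\mathrm{List}_s={}&\forall W.\big(\exists V_0.\top\sqcap\exists V_1.\top\sqcap\exists S.\exists S.\top\sqcap\mathrm{One}_S(\mathrm{Step}_s(\tau):\tau)\big).
\end{aligned}
$$

In the last line, $\tau$ ranges over all transitions, including $\rho$. Finally,

$$E_0=\mathrm{List}_0\sqcap\exists W.\exists S.\exists S.\mathrm{Step}_0(\rho),\qquad E_1=\mathrm{List}_1.$$

Proposition 3 justifies the following vocabulary.

- A *step* is a tree satisfying some $\mathrm{Step}_s(\tau)$.
- The $W$-children of a model of $E_s$ are its *boxes*. Each box has exactly one $S$-grandchild, which is a step. These are the steps of the model.
- The $T_t$-children of a step are its *cells on track $t$*. Both tracks are non-empty. Each cell has exactly one $P$-grandchild, its *token*.
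- For each mode $i$, a token satisfies $\mathrm{Col}_{i,c}$ for exactly one $c$, its *$i$-colour*. Its unique $U_{i,c}$-child is its *$i$-tag*.

For a step $a$, let $h^a_{i,t}(c)$ be the number of tokens on track $t$ with $i$-colour $c$. Track 2 stores a state and track 1 stores the counters:

$$\mathrm{conf}_i(a)=\big(h^a_{i,2}(1);\ h^a_{i,1}(1),\,h^a_{i,1}(2),\,h^a_{i,1}(3)\big).$$

**Proposition 4** *If $a\models\mathrm{Step}_s(\tau)$ and $h^a_{i,1}(*)\le1$ for both modes $i$, then $\tau$ applies to $\mathrm{conf}_s(a)$ and leads to $\mathrm{conf}_{1-s}(a)$.*

*Proof.* Let $\tau=(q,o,q')$. Track 2 has exactly $n$ cells, which give the states $q$ and $q'$. On track 1, exactly one token has $s$-colour $*$, and exactly one has $(1-s)$-colour $*$.

For $\mathrm{inc}_c$, one token therefore changes from $*$ to $c$, one from $0$ to $*$, and the others keep their colour. For $\mathrm{dec}_c$, the two changes are from $*$ to $0$ and from $c$ to $*$. For $\mathrm{zero}_c$, no token changes and none has colour $c$. For reset, no token has $(1-s)$-colour 1, 2 or 3. □

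### 5.3 From a Halting Run to a Separator

**Proposition 5** *If $M$ halts, there is a separator.*

*Proof.* Start from the halting configuration $\gamma_0$, and perform twice the reset followed by the whole run. This gives a cycle $\gamma_0,\gamma_1,\dots,\gamma_\ell=\gamma_0$ of even length $\ell\ge4$. We take indices $k$ modulo $\ell$, and write $\bar k$ for the parity of $k$.

Choose $n_1\ge2$ larger than the sum of the counters in every $\gamma_k$, and let $n_2=n$. Define colour counts $g_{k,t}:\Gamma\to\mathbb N$ with total $n_t$ as follows. On track 1, colour $*$ has count 1, and colours $1,2,3$ have the counter values of $\gamma_k$. On track 2, the count of colour 1 is the state of $\gamma_k$. On both tracks, colour 0 takes the rest.

Let $\mathrm{Tag}_{*,j}=\top$, and let $\mathrm{Tag}_{c,j}=\forall V_0.N_j$ for $c\ne*$. Put

$$
\begin{aligned}
X_k&=\mathop{\sqcap}_{t}\Big((\leq n_t\,T_t)\sqcap\mathop{\sqcap}_{c\in\Gamma}\ \mathop{\sqcap}_{j=1}^{g_{k,t}(c)}\exists T_t.\exists P.\exists P.\exists U_{\bar k,c}.\mathrm{Tag}_{c,j}\Big),\\
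X&=(\leq\ell/2\ W)\sqcap\mathop{\sqcap}_{k=0}^{\ell-1}\exists W.\big(\forall V_{\bar k}.N_k\sqcap\exists S.\exists S.X_k\big).
\end{aligned}
$$

(i) *$B\sqsubseteq X$.* This follows layer by layer, since $n_1,n_2,\ell/2\ge2$ and $\forall V_i.\bot$ implies every $\forall V_i.N_j$.

(ii) *$X\sqcap E_s$ is satisfiable.* For each $k$ with $\bar k=s$, let $\tau_k$ be the transition from $\gamma_k$ to $\gamma_{k+1}$. Build a step $a_k\models\mathrm{Step}_s(\tau_k)$ with colour counts $g_{k,t}$ in mode $s$ and $g_{k+1,t}$ in mode $1-s$. On track 1, use the colour changes listed in the proof of Proposition 4. An increment finds a token of colour 0 by the choice of $n_1$. A reset keeps $*$ and sends all other colours to 0.

For each mode, track and colour, number the tokens concerned from 1. Give the tag of the $j$-th token, in that mode, a single $V_0$-child satisfying $N_j$. Then $a_k\models X_k\sqcap X_{k+1}$.

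Place $a_k$ in a box whose only $V_s$-child satisfies $N_k$ and whose only $V_{1-s}$-child satisfies $N_{(k+1)\bmod\ell}$. This box witnesses the conjuncts of $X$ with indices $k$ and $k+1$. A root with these $\ell/2$ boxes satisfies $X\sqcap\mathrm{List}_s$. Since $\tau_0=\rho$, it satisfies $E_s$.

(iii) *$X\sqcap F_i$ is unsatisfiable.* Suppose it has a model. Every $W$-child has a $V_i$-child, so the $\ell/2$ existential conjuncts of $X$ with $\bar k=i$ have distinct witnesses. These are all the $W$-children. One of them satisfies $\mathrm{Any}_S(\mathrm{Vac}_{i,1},\mathrm{Vac}_{i,2})$. Hence some node $a$ satisfies $X_k\sqcap\mathrm{Vac}_{i,t}$, for some $t$ and some $k$ with $\bar k=i$.

Each $T_t$-child of $a$ has at most one $P$-grandchild, and that grandchild satisfies some $\mathrm{Col}_{i,c}$. Such a child witnesses at most one of the $n_t$ conjuncts $\exists T_t.\cdots$ of $X_k$. Indeed, the colour $c$ is determined. For $c\ne*$, the unique $U_{i,c}$-child has a $V_0$-child, which determines $j$. For $c=*$ there is at most one conjunct.

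So the witnesses are all the $T_t$-children of $a$, and each has a $P$-grandchild. This contradicts $\exists T_t.\forall P.\forall P.\bot$. □

### 5.4 From a Separator to a Halting Run

The converse has to deal with an arbitrary $X$, which may use new names, new roles and any numbers.

**Definition 5** *Steps $a,b$* agree in mode $i$ *if, for both tracks $t$, we have $h^a_{i,t}=h^b_{i,t}$ and $h^a_{i,t}(*)\le1$.*

**Proposition 6** *If steps $a,b$ do not agree in mode $i$, then for some track $t$ there is a tree $z\models\mathrm{Vac}_{i,t}$ that covers $a,b$ over $B_{step}$.*

*Proof.* Let $t$ be a track on which agreement fails. All cells and tokens below are on this track, and we abbreviate $h^a_{i,t},h^b_{i,t}$ as $h^a,h^b$. Let $n_a,n_b$ be the numbers of cells of $a$ and $b$.

We first select some tokens. For each $c\ne*$, select all tokens of $i$-colour $c$ from whichever of $a,b$ has fewer of them, taking $a$ in a tie. Select one token of $i$-colour $*$ if both steps have one. The number selected is

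$$\sum_{c\ne*}\min\{h^a(c),h^b(c)\}+\min\{h^a(*),h^b(*),1\}.$$

Compare this sum term by term with $n_a=\sum_ch^a(c)$ and $n_b=\sum_ch^b(c)$. If it reached $\max\{n_a,n_b\}$, agreement would hold on track $t$, so it is smaller. If nothing has been selected, select one arbitrary token. The final number $\sigma$ of selected tokens satisfies

$$1\le\sigma<\max\{n_a,n_b,2\}.\tag{1}$$

Modify each selected token so that, for every $c\in\Gamma$, it has exactly one $U_{1-i,c}$-child, which is a leaf. Its $i$-colour and $i$-tag are unchanged.

We claim that any token $x$ of $a$ and any token $y$ of $b$ are covered over $B_{tok}$ by some modified token. By Proposition 1, we need only consider conjuncts $\exists U_{i',c}.Y'$, where $Y'$ is valid if $c=*$, and $\forall V_0.\bot\sqsubseteq Y'$ otherwise. A leaf satisfies every such $Y'$, so the conjuncts with $i'=1-i$ hold at all modified tokens. For $i'=i$ there are three cases.

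- If $x,y$ have different $i$-colours, no such conjunct holds at both. Any modified token will do.
- If both have $i$-colour $*$, the selected token of that colour will do, because $Y'$ is valid.
- If both have $i$-colour $c\ne*$, one of $x,y$ was itself selected. Its modified version will do.

This proves the claim.

Obtain $z$ from $a$ by replacing its $T_t$-children with $\sigma+1$ nodes satisfying $\mathrm{One}_P(\mathrm{Col}_{i,c}:c\in\Gamma)$. One of them has no $P$-grandchild, and the others have the modified tokens as their $P$-grandchildren. Then $z\models\mathrm{Vac}_{i,t}$.

Let $B_{step}\sqsubseteq Y$, with $Y$ true at $a$ and $b$. We check the conjuncts of $Y$ allowed by Proposition 1. Those on the other track are inherited from $a$. A conjunct $(\leq k\,T_t)$ has $k\ge\max\{n_a,n_b,2\}$, so it holds at $z$ by (1).

A conjunct $\exists T_t.Y'$ has $\exists P.\exists P.B_{tok}\sqsubseteq Y'$, and is witnessed by a cell of $a$ and a cell of $b$. Take the new node whose modified token covers the tokens of these two cells. By Propositions 1 and 2, it satisfies every conjunct of $Y'$. □

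**Theorem 1** *A separator exists if and only if $M$ halts.*

*Proof.* One direction is Proposition 5. For the other, let $X$ be a separator, and take finite trees $e_s\models X\sqcap E_s$ for $s=0,1$.

We claim that, for every step $a$ of $e_s$ and every mode $i$, some step of $e_{1-s}$ agrees with $a$ in mode $i$. Suppose not. For each step $b$ of $e_{1-s}$, Proposition 6 gives a tree $z_b$ that covers $a,b$ over $B_{step}$ and satisfies some $\mathrm{Vac}_{i,t}$. Let $\beta$ be the box of $a$. Using Proposition 3, replace the $S$-children of $\beta$ so that its $S$-grandchildren are the trees $z_b$ and it satisfies $\mathrm{Any}_S(\mathrm{Vac}_{i,1},\mathrm{Vac}_{i,2})$. This turns $e_s$ into a tree $z\models F_i$.

We show that $z\models X$. By Proposition 1, the non-valid conjuncts of $X$ are at-most restrictions on $W$, which are unaffected, and concepts $\exists W.Y$ with $B_{box}\sqsubseteq Y$. For the latter, we need only consider the case in which $\beta$ was the witness in $e_s$. There is also a witness in $e_{1-s}$; let $b$ be its step.

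The non-valid conjuncts of $Y$ are restrictions on $V_0,V_1$, which still hold at $\beta$, and concepts $\exists S.Y'$ with $\exists S.B_{step}\sqsubseteq Y'$. These hold at the modified $\beta$ by Proposition 2, applied to the grandchild $z_b$. So $z\models X\sqcap F_i$, which is impossible for a separator. The claim follows.

In particular, every step of $e_0$ and $e_1$ meets the hypothesis of Proposition 4. For a step of $e_s$, call $\mathrm{conf}_s$ its *source* and $\mathrm{conf}_{1-s}$ its *target*. By the claim in mode $1-s$, the target of every step is the source of a step of the other tree.

The tree $e_0$ has a reset step, whose target is the initial configuration. So the initial configuration is a source. If a source is not in state $n$, only one transition applies to it, so its successor is a target and hence again a source. If $M$ did not halt, the infinitely many distinct configurations of its run would all be sources. But $e_0$ and $e_1$ have finitely many steps. □

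## 6. Minimal Contractions in $\mathcal{ALEN}$

We now build CCPs in which a separator makes a fixed concept sufficient. Without a separator, every sufficient concept will be almost as large as $C$.

### 6.1 An Undecidable Gap

Take new roles $Q,Z$ and concept names $A_1,A_2,\dots$. For $m\ge1$, define

$$
\begin{aligned}
J&=\mathrm{Any}_Q(F_0,F_1,B,\bot),&G^*&=\forall Z.J,\\
H_m&=A_1\sqcap\dots\sqcap A_m\sqcap\forall Q.\forall Q.B,&C_m&=G^*\sqcap\exists Z.H_m,
\end{aligned}
$$

$$D_M=\forall Z.\big(\exists Q.\top\sqcap\forall Q.(N_4\sqcap\exists Q.E_0\sqcap\exists Q.E_1)\big).$$

Only $D_M$ depends on the machine, and it is computable from $M$. These concepts use 19 roles, no negation, and at most 11 nested quantifiers.

Let $y$ be the following tree. Its root is labelled $\{A_1,\dots,A_m\}$, and its only children are four unlabelled $Q$-children $u_1,\dots,u_4$. The only children of $u_j$ are $j$ unlabelled leaves, attached by $V_0$. Then $y\models J\sqcap H_m$.

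**Proposition 7** *Suppose that $M$ does not halt. Let $Y$ be an $\mathcal{ALEN}$ concept such that $J\sqcap H_m\sqsubseteq Y$ and $(\exists Z.Y)\sqcap D_M$ is satisfiable. Then some tree satisfies $Y\sqcap J$ but not $H_m$.*

*Proof.* Let $Y_Q$ be the conjunction of all $Y'$ such that $\forall Q.Y'$ is a conjunct of $Y$. Let $X$ be obtained from $Y_Q$ in the same way.

Attaching any model of $B$ as a $Q$-child of $u_3$ preserves $J\sqcap H_m$ at $y$, and hence preserves $Y$. Therefore $B\sqsubseteq X$, and $(\leq0\,Q)$ is not a conjunct of $Y_Q$.

Let $v$ be a $Z$-child satisfying $Y$ in a model of $(\exists Z.Y)\sqcap D_M$. Its $Q$-grandchildren show that $X\sqcap E_0$ and $X\sqcap E_1$ are satisfiable. By Theorem 1, $X$ is not a separator. So there is a tree $z\models X\sqcap F_i$ for some $i$.

Obtain $w$ from $y$ by attaching $z$ as a $Q$-child of $u_{i+1}$. Then $w\models J$. Since $B\sqcap F_i$ is unsatisfiable, $w\not\models H_m$. It remains to prove $w\models Y$. As $y\models Y$, only conjuncts $\forall Q.Y'$ and $\exists Q.Y'$ need checking.

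For the former, we show that $u_{i+1}$ still satisfies $Y_Q$. A new $Q$-child can falsify only at-most and universal restrictions on $Q$. The at-most bounds are at least 1, and the universal restrictions hold because $z\models X$.

For a conjunct $\exists Q.Y'$, we show that $u_4$ is a witness. The concept $Y'$ holds at some $u_j$ in $y$, and at some $Q$-child $v'$ of $v$. The trees $u_j$ and $u_4$ differ at most in their positive numbers of identical $V_0$-children. So they agree on all conjuncts of $Y'$ other than number restrictions on $V_0$. On those, $u_4$ agrees with $v'$, since both satisfy $N_4$. Thus $u_4\models Y'$, and $u_4$ is unchanged in $w$. □

**Theorem 2** *Let $\kappa=\|C_1\|$. For every machine $M$ and every $m\ge1$, the pair $(C_m,D_M)$ is a CCP in $\mathcal{ALEN}$ with an empty TBox, and is a partial match. Moreover:*

*(i) if $M$ halts, then $G^*$ is sufficient, and $|G^*|\le\|G^*\|\le\kappa$;*

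*(ii) if $M$ does not halt, then every sufficient $G$ contains all of $A_1,\dots,A_m$, and so*

$$\|G\|\ge2m-1>\|C_m\|-\kappa,\qquad|G|\ge m>|C_m|-\kappa.$$

*Proof.* A root with the single $Z$-child $y$ satisfies $C_m$, and a leaf satisfies $D_M$. The two conflict, because $C_m$ requires a $Z$-child with a $Q$-child in $N_1$, while $D_M$ puts all such nodes in $N_4$.

(i) Let $X$ be a separator, and put

$$K=\exists Z.(A_1\sqcap\dots\sqcap A_m\sqcap\forall Q.\forall Q.X).$$

From $B\sqsubseteq X$ we get $C_m\sqsubseteq G^*\sqcap K$. Conversely, in a model of $G^*\sqcap K$, the witness of $K$ satisfies $J$. Each of its $Q$-grandchildren satisfies $X$ and one of $F_0,F_1,B$. Since $X$ excludes $F_0$ and $F_1$, the witness satisfies $H_m$. Hence $C_m\equiv G^*\sqcap K$.

For a model of $K\sqcap D_M$, take an unlabelled root with one $Z$-child labelled $\{A_1,\dots,A_m\}$. Give that child one $Q$-child satisfying $N_4$, whose two $Q$-children are models of $X\sqcap E_0$ and $X\sqcap E_1$.

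(ii) Let $\langle G,K\rangle$ be a solution, so that $C_m\sqsubseteq K$. Consider a conjunct $\exists Z.Y$ of $K$. Any model of $J\sqcap H_m$ can be the only $Z$-child in a model of $C_m$, so $J\sqcap H_m\sqsubseteq Y$. Also, $(\exists Z.Y)\sqcap D_M$ is satisfiable. Proposition 7 gives a tree $w_Y$ satisfying $Y\sqcap J$ but not $H_m$.

For a conjunct $\forall Z.Y$ of $K$ we have $J\sqsubseteq Y$, since adding any model of $J$ as a $Z$-child preserves $C_m$.

Let $x$ be a root whose $Z$-children are $y$ and all the $w_Y$. Then $x\models C_m$, so $x\models G\sqcap K$. Fix $j\le m$, and obtain $x'$ from $x$ by removing $A_j$ from the root label of $y$. No $Z$-child of $x'$ satisfies $H_m$, so $x'\not\models C_m$.

However, $x'\models K$. The conjuncts $\exists Z.Y$ are witnessed by the $w_Y$. The conjuncts $\forall Z.Y$ hold because all $Z$-children still satisfy $J$. The other conjuncts are unaffected. It follows that $x'\not\models G$. Since $x$ and $x'$ differ only in $A_j$, this name occurs in $G$.

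A concept with $m$ distinct concept names has at least $m-1$ binary connectives. The bounds now follow from $\|C_m\|=\kappa+2(m-1)$ and $|C_m|=|C_1|+m-1$. □

**Corollary 1** *For the fixed concepts $C_1$ and $G^*$, it is r.e.-complete to decide, given $D$, whether $G^*$ is sufficient for the $\mathcal{ALEN}$ CCP $(C_1,D)$. When it is sufficient, the size of the smallest suitable $K$ has no computable bound in terms of $\|D\|$.*

*Proof.* Candidates $K$ can be enumerated and checked, and hardness is Theorem 2 for $m=1$, since $A_1$ does not occur in $G^*$. A computable bound would leave finitely many candidates, up to renaming symbols not in the input, and would make the problem decidable. □

### 6.2 Approximation and Ranking of Partial Matches

Giving up all of $C$ is within a factor $\|C\|$ of the optimum. This guarantee can be improved by at most a constant factor.

**Corollary 2** *No computable function $f$ on $\mathcal{ALEN}$ CCPs with an empty TBox satisfies*

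$$\mathrm{opt}(C,D)\le f(C,D)\le\frac{\|C\|}{2\kappa}\,\mathrm{opt}(C,D)$$

*whenever $\|C\|$ is sufficiently large. In particular, no algorithm returns solutions with this approximation ratio.*

*Proof.* Fix $m$ large enough for the guarantee to apply and for $\|C_m\|\ge2\kappa$. If $M$ halts, then $f(C_m,D_M)\le\|C_m\|/2$. Otherwise $f(C_m,D_M)>\|C_m\|-\kappa\ge\|C_m\|/2$. So $f$ would decide halting. □

A matchmaker needs only an order on the counteroffers, which might be easier to obtain than the values. Di Noia et al. (2007) express such orders by *penalty functions*. These assign a non-negative integer $p(C,D)$ to a counteroffer $C$ and an offer $D$, with smaller values ranked first; we omit their TBox argument.

**Corollary 3** *Let $\lambda\ge1$ be an integer. No computable penalty function for $\mathcal{ALEN}$ with an empty TBox satisfies $p(C,D)<p(C',D)$ for all partial matches $(C,D)$ and $(C',D)$ with $\lambda\cdot\mathrm{opt}(C,D)<\mathrm{opt}(C',D)$.*

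*Proof.* Let $k=\lambda\kappa+1$ and $m=\lambda k+1$. With new names $A'_j$, put

$$C'=A'_1\sqcap\dots\sqcap A'_k,\qquad D=D_M\sqcap\neg A'_1\sqcap\dots\sqcap\neg A'_k.$$

A satisfiable $\mathcal{ALEN}$ concept implies a concept name only if that name is one of its conjuncts. In a solution for $(C',D)$, no $A'_j$ is a conjunct of $K$, so all are conjuncts of $G$. Hence $k\le\mathrm{opt}(C',D)\le2k$.

Theorem 2 remains true with $D$ in place of $D_M$. The model in part (i) has an unlabelled root, and every solution for $(C_m,D)$ is one for $(C_m,D_M)$.

If $M$ halts, then $\lambda\cdot\mathrm{opt}(C_m,D)\le\lambda\kappa<\mathrm{opt}(C',D)$. Otherwise $\lambda\cdot\mathrm{opt}(C',D)\le2\lambda k<2m-1\le\mathrm{opt}(C_m,D)$. Comparing $p(C_m,D)$ with $p(C',D)$ would therefore decide halting. □

**Remark 1** Concept Abduction, the companion service in the work of Di Noia et al. (2007), behaves differently. It asks for a concept $H$ such that $C\sqcap H$ is satisfiable and subsumed by $D$. If any solution exists, then $D$ is one. So exhaustive search finds a solution of least size, also in $\mathcal{ALEN}$. Contraction differs in having a second unknown, whose size the objective does not bound.

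## 7. The Other Languages of the Family

We now show that each feature of $\mathcal{ALEN}$ is needed: existential restrictions, number restrictions, and the absence of disjunction. In five of the other languages, $K$ can be drawn from a finite set.

Let $\mathcal L$ be one of $\mathcal{AL}$, $\mathcal{ALU}$, $\mathcal{ALN}$, $\mathcal{ALUN}$ and $\mathcal{ALE}$. In the first four, we read $\exists R.\top$ as $(\geq1\,R)$. The *depth* of a concept is its maximal nesting of restrictions, where number restrictions have depth 1.

Let $\Phi$ be a finite non-empty set of $\mathcal L$-concepts closed under subconcepts, and let $\Sigma$ be the set of its concept and role names. Let $\mu$ exceed both the cardinality of $\Phi$ and every number in $\Phi$. Two trees are *$d$-equivalent* if they satisfy the same concepts of $\Phi$ of depth at most $d$.

**Proposition 8** *For every $K\in\mathcal L$ and $d\ge0$ there is $K^d\in\mathcal L$ over $\Sigma$, with depth at most $d$ and numbers at most $\mu$, such that $K\sqsubseteq K^d$ and every model of $K^d$ is $d$-equivalent to a model of $K$.*

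*Proof.* We use induction on $d$. If $\mathcal L$ has disjunction, put the top level of $K$ in disjunctive normal form, treat each disjunct separately, and take the disjunction of the results. For an unsatisfiable concept, take $\bot$. So let $K$ be a satisfiable conjunction of literals and restrictions. Write $K_R$ for the conjunction of all $Y$ such that $\forall R.Y$ is a conjunct of $K$.

The conjuncts of $K^d$ are the literals of $K$ over $\Sigma$ and, if $d>0$, the following for each role $R\in\Sigma$:

- $\forall R.(K_R)^{d-1}$;
- in $\mathcal{ALE}$, the concept $\exists R.(Y\sqcap K_R)^{d-1}$ for each conjunct $\exists R.Y$ of $K$;
- $(\geq\min\{k,\mu\}\ R)$ for each conjunct $(\geq k\,R)$ of $K$;
- each conjunct $(\leq k\,R)$ of $K$ with $k<\mu$.

By induction, $K\sqsubseteq K^d$. Let $x\models K^d$. Take any model of $K$, and give its root the same names from $\Sigma$ as $x$. If $d=0$, we are done. Otherwise, replace its $R$-children for each $R\in\Sigma$ as follows. Begin with one $(d-1)$-equivalent model of $K_R$ for each $R$-child of $x$.

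In $\mathcal{ALE}$, add for each conjunct $\exists R.Y$ of $K$ a model of $Y\sqcap K_R$ that is $(d-1)$-equivalent to an $R$-child of $x$. The restrictions of $K$ on $R$ now hold. The same equivalence classes occur among the $R$-children of the two roots, and $\Phi$ has no number restrictions.

In the other four languages, if $x$ has fewer than $\mu$ children for $R$, their number already meets the bounds of $K$. Otherwise, all at-most bounds of $K$ on $R$ are at least $\mu$. Keep one of the new children, together with one counterexample for each $\forall R.Y\in\Phi$ of depth at most $d$ that fails at $x$. This leaves at most $\mu$ children. Duplicate children until their number is the maximum of $\mu$ and the at-least bounds of $K$ on $R$. Since $K$ is satisfiable, its at-most bounds are respected. The number restrictions in $\Phi$ do not distinguish between counts of $\mu$ or more.

In each case the resulting tree satisfies $K$. It agrees with $x$ on the literals and restrictions in $\Phi$ of depth at most $d$, and hence on their conjunctions and disjunctions. □

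**Theorem 3** *Let $\mathcal L$ be one of the eight languages $\mathcal{AL}[\mathcal U][\mathcal E][\mathcal N]$, and let the TBox be empty. If $\mathcal L\ne\mathcal{ALEN}$, then sufficiency is decidable and a solution with $G$ of least size is computable. If $\mathcal L=\mathcal{ALEN}$, neither holds.*

*Proof.* The case of $\mathcal{ALEN}$ follows from Corollaries 1 and 2.

The languages $\mathcal{ALUE}$ and $\mathcal{ALUEN}$ express negation. Every $K$ with $G\sqcap K\sqsubseteq C$ is subsumed by $C\sqcup\neg G$. So $G$ is sufficient exactly when $\langle G,C\sqcup\neg G\rangle$ is a solution, which is decidable.

For the remaining five languages, let $\Phi$ consist of the subconcepts of $C$ and $G$, and let $d$ be their maximal depth. If $\langle G,K\rangle$ is a solution, so is $\langle G,K^d\rangle$. Indeed, $K\sqsubseteq K^d$ gives $C\sqsubseteq G\sqcap K^d$ and the satisfiability of $K^d\sqcap D$. A model of $G\sqcap K^d$ is $d$-equivalent to a model of $G\sqcap K$, so it satisfies $C$.

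Up to equivalence, there are finitely many $\mathcal L$-concepts over $\Sigma$ with depth at most $d$ and numbers at most $\mu$. Representatives can be listed depth by depth. Testing them all decides sufficiency, and finds a suitable $K$ when there is one.

Finally, a smallest sufficient $G$ has size at most $\|C\|$. There are finitely many such concepts, up to renaming symbols that do not occur in $C$ or $D$. In all seven languages, we can test them in order of size. □

## 8. Conclusion

We have determined where, in the family $\mathcal{AL}[\mathcal U][\mathcal E][\mathcal N]$ with an empty TBox, the smallest concession for a partial match can be computed. The only exception is $\mathcal{ALEN}$, one constructor beyond the logic used by Di Noia et al. (2007). There, no algorithm improves the worst-case ratio of giving up everything by more than a constant factor. No computable ranking follows the optimum even up to a constant factor.

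A matchmaker for $\mathcal{ALEN}$ must therefore change the problem. It can bound the size of $K$, settle for a local criterion such as irreducibility, or allow disjunction in $K$. We have not settled whether subsumption-maximal choices of $G$ are computable in $\mathcal{ALEN}$, nor how the other seven languages behave with TBoxes.
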